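# When is PAC learning as hard as learning with equivalence queries in predicate logic?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In the model theoretic approach to learning, instances are tuples from a first-order structure and concepts are relations defined by a formula with parameters. Maass and Turán [15] call a class of formulas *easy* if the complexity of learning it has a bound valid in *every* structure. They prove easiness for two classes of formulas over unary languages, one with *equivalence queries* and one in the *PAC* model. Beyond these classes they find simple formulas that are not easy.

Richer languages still contain many easy formulas, and these are the subject of this paper. It is observed in [15] that easiness for equivalence queries implies easiness for PAC learning. We ask when the *converse* holds, and what an easy formula looks like.

Call a formula *PAC-easy* if it is easy for PAC learning. Call it *query-easy* if its concepts are among those of a formula that is easy for equivalence queries. (Some enlargement has to be allowed, already for $x=y$.) We determine, for every language, the largest *quantifier rank* up to which every PAC-easy formula is query-easy. The answer depends on whether easiness refers to all models or only to finite ones.

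| Language | All models | Finite models |
|---|---|---|
| some function of arity at least 2 | 0 | 0 |
| at least two functions, all unary | 1 | 0 |
| at most one function, unary, and some predicate of arity at least 2 | 1 | 1 |
| at most one function, all symbols unary | no limit | no limit |

The last row is known. It is recalled in Section 2, together with three examples for the negative side of the table.

Section 3 treats *quantifier free* formulas over an arbitrary language. Such a formula is easy exactly if it can be rewritten so that variables and parameters interact only through equations $t(\mathbf x)=t'(\mathbf y)$. Thus the unary formulas of [15] are essentially the only easy ones. The largest VC-dimension of an easy quantifier free formula of size $s$ is $2^{\Theta(s)}$, and recognizing easiness is coNP-complete.

Section 4 contains the main result, the converse for *rank one* over arbitrary predicates and unary functions. Section 5 shows that on *finite* models this survives with one unary function and fails with two. Section 6 describes the easy formulas of rank one over *relational* languages and shows that they form a decidable set.

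Work following [15], starting with Grohe and Turán [8], has mostly restricted the class of structures. The closest results are those of Adler and Adler [1] and of Braunfeld, Dawar, Eleftheriadis and Papadopoulos [5]. They show that if *all* formulas have bounded VC-dimension on a class of relational structures closed under deleting elements and tuples, then all formulas are stable on it. Here the structures are unrestricted and the assumption concerns a *single* formula.

For a single formula, Shelah [18] proved that finite VC-dimension implies stability in theories without the strict order property. The model companion of the empty theory is such a theory [12, 13], which gives another route to the bare implication at rank zero. It does not give the normal form or the bounds. Nor does it apply at rank one, where inclusion of sets is definable.

We use congruence closure [17], in a way that resembles ground interpolation [16], and supports as in the canonical Ramsey theorem [7]. The idea of changing a configuration in steps, each harmless because the VC-dimension is bounded, comes from Shelah's proof.

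## 2 Preliminaries

Languages are finite and contain equality. Symbols have positive arity, except in one proof in Section 6. In a formula $\varphi(\mathbf x;\mathbf y)$ the *variables* are $\mathbf x$ and the *parameters* are $\mathbf y$. Its *size* is its number of symbols and its *rank* is the nesting depth of its quantifiers. Its *concept class* $\mathcal C_\varphi(M)$ on a model $M$ consists of the sets $\{\mathbf a: M\models\varphi(\mathbf a,\mathbf b)\}$ for all $\mathbf b$.

Let $\mathcal K$ be the class of all models or the class of finite models. If $\mathcal K$ is not mentioned then all models are meant.

The formula $\varphi$ is *PAC-easy* on $\mathcal K$ if the VC-dimension of $\mathcal C_\varphi(M)$ is bounded for $M\in\mathcal K$. By [3] this is the notion of [15], under the usual measurability conditions. A *pattern* is a map $G:U\times V\to\{0,1\}$, where $U,V$ are disjoint, finite and nonempty. We say that $\varphi$ *realizes* $G$ in $M$ if there are tuples $\mathbf a_u,\mathbf b_v$ such that $M\models\varphi(\mathbf a_u,\mathbf b_v)$ iff $G(u,v)=1$. Thus $\varphi$ fails to be PAC-easy on $\mathcal K$ iff it realizes every pattern in some member of $\mathcal K$.

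An *equivalence query* [2] proposes a hypothesis and is answered by *yes* or by a counterexample. The formula $\varphi$ is *query-easy* on $\mathcal K$ if there are a formula $\psi(\mathbf x;\mathbf z)$ and a number $N$ such that for every $M\in\mathcal K$ the class $\mathcal C_\psi(M)$ contains $\mathcal C_\varphi(M)$ and can be learned with $N$ queries from $\mathcal C_\psi(M)$.

A *mistake tree* is a complete binary tree with instances at its inner nodes, such that every branch, read as a sequence of labelled examples, is consistent with some concept. The *Littlestone dimension* is the largest depth of a mistake tree. It equals the optimal number of counterexamples when arbitrary hypotheses are allowed [14]. A *ladder* of length $k$ consists of tuples $\mathbf a_i,\mathbf b_i$ $(1\le i\le k)$ such that $\varphi(\mathbf a_i,\mathbf b_j)$ holds iff $i<j$. The following lemma combines known results.

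**Lemma 1** *The following are equivalent: (a) $\varphi$ is query-easy on $\mathcal K$; (b) the Littlestone dimension of $\mathcal C_\varphi(M)$ is bounded on $\mathcal K$; (c) the length of the ladders of $\varphi$ is bounded on $\mathcal K$.*

**Proof.** Clearly (a) implies (b). The quantities in (b) and (c) are bounded in terms of each other [18, 11].

Assume (b). By Hanneke, Livni and Moran [10] there are $N$ and $r$, depending only on the bound, such that $\mathcal C=\mathcal C_\varphi(M)$ can be learned with at most $N$ counterexamples using majority votes of at most $r$ concepts. These votes are instances of a single formula $\mu(\mathbf x;\mathbf z)$.

Following Chase and Freitag [6], let $\mathcal H$ consist of the sets that agree with some member of $\mathcal C$ on any $N+1$ instances. A target from $\mathcal H$ cannot give the learner $N+1$ counterexamples. Hence $\mathcal H\subseteq\mathcal C_\mu(M)$, and $\mathcal H$ has Littlestone dimension at most $N$. Also, $\mathcal H$ contains every set that agrees with some member of $\mathcal H$ on any $N+1$ instances. By [6], a class with the last two properties can be learned with its own members as hypotheses, using a number of queries bounded in terms of $N$.

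Membership of $\mu(\cdot\,;\mathbf z)$ in $\mathcal H$ is expressed by a formula $\kappa(\mathbf z)$. So $\mathcal H$ is the concept class of $(\kappa\wedge\mu)\vee(\neg\kappa\wedge\varphi)$. □

Every formula has bounded ladders on a class of coloured digraphs whose underlying graphs contain no subdivision of $K_4$. This is a special case of [1, Theorem 7 of the arXiv version]. It applies to the graphs of unary functions and gives the last row of the table.

We close this section with three examples. Each has the form
$$good(x)\wedge good(y)\wedge x\le y,$$
where in every model $\le$ is total and transitive on the good elements. The concepts then form a chain, so the VC-dimension is at most 1. Each example also defines arbitrarily long linear orders in finite models. Hence it is PAC-easy but not query-easy, for both choices of $\mathcal K$.

*A predicate of arity at least 2, rank two.* Let $x\le y$ be $R(x,y,\dots,y)$ and let $good(x)$ be
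$$\forall z\forall w\,\big((x\le z\vee z\le x)\wedge(x\le z\wedge z\le w\to x\le w)\big).$$

*Two unary functions, rank two.* Let $x\le y$ be $\exists w\,(pw=x\wedge qw=y)$ and let $good(x)$ be
$$px=x\ \wedge\ \forall z\,\big((x\le pz\vee pz\le x)\wedge(x\le pz\to x\le qz)\big).$$
Good elements lie in the range of $p$, so they are comparable. If $x$ is good and $x\le y\le y'$, then taking for $z$ a witness of $y\le y'$ gives $x\le y'$. For a long order take the pairs $(i,j)$ with $1\le i\le j\le n$, and put $p(i,j)=(i,i)$ and $q(i,j)=(j,j)$.

*A function of arity at least 2, rank one.* Repeating arguments gives a binary operation. Let $pz=z\cdot z$ and $qz=z\cdot(z\cdot z)$, let $x\le y$ be $p(x\cdot y)=x\wedge q(x\cdot y)=y$, and define $good$ as in the previous example. The same argument applies. On the same set of pairs put $(i,i)\cdot(j,j)=(i,j)$ for $i\le j$. For $z=(i,j)$ with $i<j$ put $z\cdot z=(i,i)$ and $z\cdot(i,i)=(j,j)$. Then $p$, $q$ and $\le$ are as before.

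## 3 Easy quantifier free formulas are essentially unary

An atomic formula is *separated* if it contains no parameters, or contains no variables, or has the form $t(\mathbf x)=t'(\mathbf y)$. Regard a tuple $\mathbf x$ as one element, its atomic formulas as unary predicates and its terms as unary functions. Then a Boolean combination of separated atomic formulas, with the parameters fixed, is a formula of the kind covered by Theorem 1 of [15].

**Theorem 2** *Let $\varphi$ be a quantifier free formula of size $s$ over any language. Exactly one of the following holds.*

*(a) $\varphi$ is equivalent to a Boolean combination of $2^{O(s)}$ separated atomic formulas. It is query-easy, with Littlestone dimension $2^{O(s)}$.*

*(b) $\varphi$ realizes every pattern on $U\times V$ in a model with at most $2s|U||V|$ elements.*

*Deciding (a) is coNP-complete. Some formulas satisfying (a) attain VC-dimension $2^{\Omega(s)}$.*

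**Proof.** We may assume that all variables and parameters occur in $\varphi$. Fix truth assignments $\eta_0,\eta_1$ to the atomic formulas of $\varphi$ that make $\varphi$ false and true, respectively.

Introduce a *node* for each variable and parameter. For each other subterm introduce two nodes, one for $\eta_0$ and one for $\eta_1$. For $\epsilon=0,1$ let $\Delta_\epsilon$ consist of the *clauses* $f(\mathbf w)=w$ describing how the subterms are built, and of the literals given by $\eta_\epsilon$, all written with the nodes for $\eta_\epsilon$.

We build an equivalence relation $\sim$ on the nodes and two sets of nodes $X,Y$. Each $w\in X$ receives a term $t_w(\mathbf x)$, and each $w\in Y$ a term $t'_w(\mathbf y)$. Initially $\sim$ is generated by the literals $w=w'$ of $\Delta_0\cup\Delta_1$. The set $X$ consists of the variables and $Y$ of the parameters, each being its own term.

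Consider two clauses with the same function symbol, or two literals with the same predicate symbol, with arguments $\mathbf w$ and $\mathbf w'$. They are *linked* if $\mathbf w\sim\mathbf w'$ entrywise, and either they belong to the same $\Delta_\epsilon$, or $\mathbf w\subseteq X$, or $\mathbf w\subseteq Y$. Apply the following rules as long as they change something.

- If $f(\mathbf w)=w$ and $f(\mathbf w')=w'$ are linked, merge the classes of $w$ and $w'$.
- If $w\notin X$ and $w\sim w'\in X$, add $w$ to $X$ with $t_w=t_{w'}$.
- If $w\notin X$ and $f(\mathbf w)=w$ is a clause with $\mathbf w\subseteq X$, add $w$ to $X$ with $t_w=f(t_{\mathbf w})$.
- Apply the last two rules also to $Y$.

This ends after $O(s)$ steps. We say that $\eta_0,\eta_1$ *clash* if at the end there is a literal $w\ne w'$ with $w\sim w'$, or there are two linked literals of opposite sign.

*Case 1* Some pair $\eta_0,\eta_1$ does not clash.

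Let $G$ be a pattern. For a node $w$ let $e_{uv}(w)$ be the triple $([w],u,v)$, with $u$ replaced by $*$ if $w\in Y$ and with $v$ replaced by $*$ if $w\in X$. Here $[w]$ is the class of $w$. These triples form the universe. We require that $e_{uv}$ satisfy $\Delta_{G(u,v)}$ for all $u,v$.

Since $X$ and $Y$ are unions of classes, $e_{uv}(w)=e_{uv}(w')$ iff $w\sim w'$. So the literals $w=w'$ and $w\ne w'$ hold.

Suppose that two requirements concern the same symbol at the same tuple $e_{uv}(\mathbf w)=e_{u'v'}(\mathbf w')$. Then $\mathbf w\sim\mathbf w'$. Moreover $\mathbf w\subseteq Y$ if $u\ne u'$, and $\mathbf w\subseteq X$ if $v\ne v'$. In every case the requirements are linked. If they are literals then they have the same sign. If they are clauses with values $w,w'$ then $w\sim w'$, with $w\in Y$ if $u\ne u'$ and $w\in X$ if $v\ne v'$. Hence $e_{uv}(w)=e_{u'v'}(w')$.

Thus the requirements are consistent, and we complete the model arbitrarily. The tuple $\mathbf a_u=e_{uv}(\mathbf x)$ does not depend on $v$, and $\mathbf b_v=e_{uv}(\mathbf y)$ does not depend on $u$. They satisfy $\eta_{G(u,v)}$, so (b) holds.

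*Case 2* Every pair clashes.

For a given pair, let $T$ consist of the terms $t_w$ and $t'_w$, and of the terms $f(t_{\mathbf w})$ and $f(t'_{\mathbf w})$ for all clauses $f(\mathbf w)=w$ for which they are defined. Let $\Sigma$ consist of all equations between members of $T$, and of the formulas $R(t_{\mathbf w})$ and $R(t'_{\mathbf w})$ for all predicate literals for which they are defined. These are $O(s^2)$ separated atomic formulas.

We claim that a realization of $\eta_0$ and a realization of $\eta_1$, in any two models, differ on some member of $\Sigma$. Otherwise rename elements so that each term of $T$ has the same value in both models. Each node has a value in its own model, and the shared nodes have the same value in both.

By induction along the construction, equivalent nodes have equal values, and a node of $X$ or $Y$ has the value of its term. The only step needing comment is a merge for clauses from different sets $\Delta_\epsilon$, say with $\mathbf w\subseteq X$. There both $w$ and $w'$ have the value of $f(t_{\mathbf w})\in T$. In the same way, linked literals from different sets both state the truth value of one member of $\Sigma$. So there is no clash, a contradiction.

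Consequently $\varphi$ is a Boolean function of the $K\le 4^s\cdot O(s^2)$ formulas in all the sets $\Sigma$.

Consider a mistake tree of depth $d$ and choose parameters for each branch. For each of the $K$ formulas record the first depth at which it is true on the branch, if there is one. Once a separated atomic formula is known to hold for one instance, its value is known for all instances. So the record determines the branch, and
$$2^d\le(d+1)^K. \tag{1}$$
Hence $d=O(K\log K)$. This gives (a) by Lemma 1, and excludes (b).

A pair that does not clash is a certificate for (b), so (a) is in coNP. For a propositional formula $\beta$, the formula $\beta(x_1=x_0,\dots,x_k=x_0)\wedge R(x_0,y)$ satisfies (b) iff $\beta$ is satisfiable. This proves completeness.

Finally, for $k\ge2$ let $z_0=y$, $z_k=x$ and $z_i=h_i(x,y)$ for $0<i<k$. The formula
$$\bigwedge_{i<k}\big(z_{i+1}=f(z_i)\vee z_{i+1}=g(z_i)\big)$$
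has size $O(k)$. Its concepts have at most $2^k$ elements, so it satisfies (a). Take a set $A$ of size $2^k$. For each $S\subseteq A$ build a complete binary tree with root $b_S$, new inner nodes and leaf set $A$, where $f,g$ give the children. Let the values $h_i(a,b_S)$ trace the path to $a$ if $a\in S$, and let them equal $b_S$ otherwise. Then $A$ is shattered. □

## 4 Over unary functions, PAC-easy formulas of rank one are query-easy

In this section all function symbols are unary. The predicates are arbitrary.

**Theorem 3** *Every PAC-easy formula of rank at most one is query-easy.*

**Proof.** Write $\varphi$ as a Boolean combination of formulas $\exists z\,\theta_r(\mathbf x,\mathbf y,z)$ with $\theta_r$ quantifier free. Let $\Gamma$ be the group of order automorphisms of $\mathbb Q$.

A *standard model* is a model $M$ together with tuples $\mathbf a_i,\mathbf b_i$ $(i\in\mathbb Q)$, an action of $\Gamma$ by automorphisms, and a *support* $supp(e)\subseteq\mathbb Q$ of size at most 2 for each element $e$, such that for all $\sigma\in\Gamma$:

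- (S1) $\sigma\mathbf a_i=\mathbf a_{\sigma i}$ and $\sigma\mathbf b_i=\mathbf b_{\sigma i}$, and the entries of $\mathbf a_i,\mathbf b_i$ have supports contained in $\{i\}$;
- (S2) $supp(\sigma e)=\sigma(supp(e))$, and $\sigma e=e$ if $\sigma$ fixes $supp(e)$ pointwise;
- (S3) $supp(f(e))\subseteq supp(e)$ for every function symbol $f$;
- (S4) for $i\ne j$, $M\models\varphi(\mathbf a_i,\mathbf b_j)$ iff $i<j$.

It is *split* if all supports have size at most 1. The theorem follows from Lemma 1 and the next three lemmas.

**Lemma 4** *If $\varphi$ has arbitrarily long ladders then it has a standard model.*

**Proof of the lemma.** Add Skolem functions $w_r(\mathbf x,\mathbf y)$ for the formulas $\exists z\,\theta_r$. By Ramsey's theorem and compactness, some model of the Skolem axioms contains a ladder $\mathbf c_i=(\mathbf a_i,\mathbf b_i)$, $i\in\mathbb Q$, that is order indiscernible in the expanded language.

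Consider the terms $\tau(\mathbf x\mathbf y,\mathbf x'\mathbf y')$ obtained by applying a possibly empty sequence of original function symbols to one of the displayed variables, to $w_r(\mathbf x,\mathbf y')$ or to $w_r(\mathbf x',\mathbf y)$. Let $M$ consist of their values $\tau(\mathbf c_i,\mathbf c_j)$ for $i<j$. As the functions are unary, $M$ is a substructure for the original language. It contains the Skolem witnesses, so (S4) holds. By indiscernibility, $\tau(\mathbf c_i,\mathbf c_j)\mapsto\tau(\mathbf c_{\sigma i},\mathbf c_{\sigma j})$ defines an action by automorphisms.

For $e=\tau(\mathbf c_i,\mathbf c_j)$, put $i$ in the support if $\tau(\mathbf c_0,\mathbf c_2)\ne\tau(\mathbf c_1,\mathbf c_2)$, and put $j$ in the support if $\tau(\mathbf c_0,\mathbf c_1)\ne\tau(\mathbf c_0,\mathbf c_2)$. If $\sigma$ moves exactly one of $i,j$, then it moves $e$ iff that index is in the support. Given two representations of $e$ and an index $k$, take a $\sigma$ that moves $k$ and fixes all other indices in them. This shows that the support does not depend on the representation.

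Now (S1)–(S3) are immediate, except for the second part of (S2) when the support is empty. In that case, for large $m$,
$$\tau(\mathbf c_i,\mathbf c_j)=\tau(\mathbf c_i,\mathbf c_m)=\tau(\mathbf c_{\sigma i},\mathbf c_m)=\tau(\mathbf c_{\sigma i},\mathbf c_{\sigma j}).\qquad\square$$

**Lemma 5** *If $\varphi$ is PAC-easy and has a standard model then it has a split one.*

**Proof of the lemma.** Since $\varphi$ has rank at most one, the following holds.

$(*)$ Let $N\subseteq N'$ be substructures of $M$ containing $\mathbf a_i,\mathbf b_j$. Suppose that each element of $N'$ is sent into $N$ by some $\sigma$ fixing $i$ and $j$. Then $\varphi(\mathbf a_i,\mathbf b_j)$ has the same value in $N$ and $N'$.

For $i\ne j$ let $M^{ij}$ be obtained by deleting the elements with support $\{i,j\}$. It is a substructure by (S3). We claim that $\varphi(\mathbf a_i,\mathbf b_j)$ has the same value in $M^{ij}$ as in $M$.

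Suppose this fails for some $i<j$, and hence, using the action, for all $i<j$. Given a pattern $G$, place $U$ below $V$ in $\mathbb Q$. Obtain $N$ by deleting the elements with support $\{u,v\}$ whenever $G(u,v)=0$. Any support other than $\{u,v\}$ can be moved off the finitely many deleted ones while $u,v$ stay fixed. By $(*)$, the value of $\varphi(\mathbf a_u,\mathbf b_v)$ in $N$ is its value in $M$ if $G(u,v)=1$, and its value in $M^{uv}$ otherwise. So every pattern is realized, a contradiction. For $i>j$, place $V$ below $U$ and delete when $G(u,v)=1$.

Now embed the ordered set
$$J=\{-\infty\}\cup(\mathbb Q\times\{-1,0,1\})\cup\{+\infty\}$$
in $\mathbb Q$, where the product is ordered lexicographically. Put $B_q=\{q\}\times\{-1,0,1\}$. Let $M'$ be the substructure of elements whose support lies in $B_q\cup\{\pm\infty\}$ for some $q$. Its distinguished tuples are $\mathbf a_{(q,0)},\mathbf b_{(q,0)}$. The new support of an element is $\{q\}$ if its old support meets $B_q$, and is empty if it meets no block.

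The group $\Gamma$ acts on $J$ through the first coordinate. On each finite subset of $J$ such a map agrees with an order automorphism of the ambient $\mathbb Q$. By (S2) this defines an action on $M'$ by automorphisms, and (S1)–(S3) hold.

For (S4) let $i=(q,0)<j=(q',0)$. Then $M'\subseteq M^{ij}$. By $(*)$ and the claim, it suffices to move each support other than $\{i,j\}$ into some $B_p\cup\{\pm\infty\}$ while fixing $i,j$. If the support lies in one of the three open intervals determined by $i,j$, use a block inside that interval. Otherwise send an index below $i$ to $-\infty$ and an index above $j$ to $+\infty$. Send an index between them to $(q',-1)$ if the support contains $j$, and to $(q,1)$ if it does not. □

**Lemma 6** *If $\varphi$ has a split standard model then it realizes every pattern.*

**Proof of the lemma.** Let $C$ and $P$ be the sets of elements with support $\emptyset$ and $\{0\}$, respectively. By (S2) the universe can be identified with $C\cup(P\times\mathbb Q)$, where $\Gamma$ acts on the second coordinate. The functions preserve $C$ and each set $C\cup(P\times\{i\})$. They and the tuples $\mathbf a_i,\mathbf b_i$ are given in the same way for all $i$. So they make sense on $C\cup(P\times I)$ for any index set $I$.

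An *order system* on $I$ assigns a linear order to each finite subset of $I$. No compatibility between these orders is required. An order system turns $C\cup(P\times I)$ into a model. To evaluate a predicate on a tuple, take the set of indices occurring in the tuple, replace them by rationals in the order assigned to that set, and evaluate in $M$.

For distinct $i,j,k\in I$, the *position* of $k$ relative to $(i,j)$ is the triple of orders on $\{i,k\}$, $\{j,k\}$ and $\{i,j,k\}$, with $i,j,k$ regarded as formal names. There are 24 positions. The *profile* of $(i,j)$ consists of the order on $\{i,j\}$ and the set of positions that occur. The order on $\{i,j\}$ and the position of $k$ determine the substructure on $C\cup(P\times\{i,j,k\})$. Hence the profile determines the value of $\varphi(\mathbf a_i,\mathbf b_j)$.

Let $\lambda_<$ and $\lambda_>$ be the profiles of pairs $i<j$ and $i>j$ in the usual order of $\mathbb Q$. Each has three positions. Let $\gamma_<$ and $\gamma_>$ be the two profiles with all 24 positions. By (S4), $\varphi$ takes different values on two consecutive members of
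$$\lambda_<,\ \gamma_<,\ \gamma_>,\ \lambda_>.$$
So it suffices to show that any two consecutive profiles can be distributed arbitrarily over the pairs in $U\times V$.

Start with the index set $U\cup V$. For each $(u,v)$, order $\{u,v\}$ as its intended profile requires. For each position in that profile add a new index $k$ having this position relative to $(u,v)$. For $\gamma_<,\gamma_>$ this is enough, and all remaining orders are arbitrary.

For $\lambda_<,\gamma_<$ we must avoid creating unwanted positions. Order $U\cup V$ linearly with $U$ first, and use this order on all its subsets. If $k$ was added for $(u,v)$, put $u'<k$ for all $u'\in U\setminus\{u\}$, and $k<v'$ for all $v'\in V\setminus\{v\}$.

Let $(u',v')\ne(u,v)$. As $u'<v'$, the orders on the three pairs from $\{u',v',k\}$ could only be cyclic if $v'<k$ and $k<u'$. This would force $u'=u$ and $v'=v$. So these three orders form a linear order, which we assign to $\{u',v',k\}$. Then the position of $k$ relative to $(u',v')$ is one of the three in $\lambda_<$. The same is true of the other indices in $U\cup V$. Thus every pair has its intended profile.

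Reversing all orders handles $\gamma_>,\lambda_>$. □

This completes the proof of Theorem 3. □

## 5 On finite models this holds for one unary function but not for two

**Theorem 7** *(a) Suppose that the language has arbitrary predicates and at most one function, which is unary. Then every formula of rank at most one that is PAC-easy on finite models is query-easy on all models.*

*(b) Over two unary functions there is a formula with a single quantifier that is PAC-easy on finite models and is not query-easy on finite models.*

**Proof.** (a) By Theorem 3 it suffices to show that a pattern realized in some model is realized in a finite one. This is an instance of a finite model property from the classical decision problem (see [4]), and we include the argument.

Let $F$ be a finite set containing the entries of all $\mathbf a_u,\mathbf b_v$ and a witness for each true formula $\exists z\,\theta_r(\mathbf a_u,\mathbf b_v,z)$. Pass to the substructure generated by $F$. If it is finite we are done.

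Otherwise let $d\ge1$ bound the depth of the terms in $\varphi$. Two forward orbits of $f$ are disjoint or eventually coincide. So the model consists of a finite set $K\supseteq\bigcup_{i\le d}f^i(F)$ and finitely many disjoint rays $e_0,e_1,\dots$ with $f(e_i)=e_{i+1}$, which are entered from $K$ only at $e_0$.

Call $(z,fz,\dots,f^dz)$ the *window* of $z$. The value of $\theta_r(\mathbf a_u,\mathbf b_v,z)$ depends only on the type of this window over $K$ with respect to equality and the predicates. There are finitely many such types.

On each ray choose $t$ and $t'\ge t+3d$ such that $e_t$ and $e_{t'}$ have windows of the same type. Delete $e_{t'},e_{t'+1},\dots$ and put $f(e_{t'-1})=e_t$. Let $B=\{e_{t'-d},\dots,e_{t'-1}\}$ and $B'=\{e_t,\dots,e_{t+d-1}\}$. On tuples from $K\cup B\cup B'$ that meet both $B$ and $B'$, redefine the predicates by copying their old values with $e_{t'+i}$ in place of $e_{t+i}$.

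No unchanged window meets both $B$ and $B'$. The changed windows keep their types, by the redefinition and the choice of $t,t'$. All the witnesses remain, so the resulting finite model realizes the pattern.

(b) We first use six unary functions $p,q,s,k,h,r$. Let $D(z)$ be $z\ne rz\wedge hz=hrz$, and let $Ax(z)$ be the conjunction of

- (A1) $pkz=pz\ \wedge\ qkz=sqz$,
- (A2) $hrrz=rhz$,
- (A3) $pz=qz\ \vee\ \big(phz=spz\wedge qhz=qz\wedge(D(z)\vee D(rz))\big)$.

The conditions on $h$ and $r$ imitate the binary tiling of the hyperbolic plane. Let $\varphi(x;y)$ be
$$\exists z\,\big(\neg Ax(z)\vee(px=x\wedge qx=x\wedge pz=x\wedge qz=y)\big).$$

Consider a finite model. If $Ax$ fails somewhere then there is only one concept, so assume that it holds everywhere. We show that for every $z$ there is an $m\ge0$ with $qz=s^mpz$, by induction on the size of $O(z)=\{r^iz:i\ge0\}$.

We may assume $pz\ne qz$. By (A2), $O(hz)\subseteq h(O(z))$. By (A3), $h$ is not injective on $O(z)$. Hence $|O(hz)|<|O(z)|$, and for some $m$,
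$$qz=qhz=s^mphz=s^{m+1}pz.$$

Conversely, if $pa=qa=a$ then $z=k^ma$ satisfies $pz=a$ and $qz=s^ma$, by (A1). Thus the concept with parameter $b$ is
$$\{a: pa=qa=a\text{ and }s^ma=b\text{ for some }m\ge0\}.$$
Any two such sets are disjoint or nested, so the VC-dimension is at most 2.

For long ladders take the triples $(i,j,l)$ with $0\le i\le j\le n$ and $l\in\mathbb Z/2^{j-i}$. Write $[i]$ for $(i,i,0)$ and $i^+$ for $\min(i+1,n)$. For $z=(i,j,l)$ put
$$pz=[i],\quad qz=[j],\quad sz=[i^+],\quad kz=(i,j^+,0),\quad rz=(i,j,l+1).$$
Put $hz=(i+1,j,\lfloor l/2\rfloor)$ if $i<j$, and $hz=z$ otherwise. Then $Ax$ holds everywhere: for $i<j$ we have $D(z)$ if $l$ is even and $D(rz)$ if $l$ is odd. Moreover $\varphi([i],[j])$ holds iff $i\le j$.

It remains to pass to two functions $f,g$. Name the six functions $f_1,\dots,f_6$. Obtain $\varphi^*$ by replacing $x,y,z$ in all terms by $gx,gy,gz$, and each $f_i$ by $gf^i$. In a model $N$ for $f,g$, the range of $g$ with the functions $gf^i$ is a model $M$ for the six functions. We have $N\models\varphi^*(a,b)$ iff $M\models\varphi(ga,gb)$, so the bound on the VC-dimension persists.

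Every finite $M$ arises in this way. Take $N=M\times\mathbb Z/7$ with $f(a,i)=(a,i+1)$ and $g(a,i)=(f_ia,0)$, where $f_0$ is the identity. So the ladders persist as well. □

The table in the introduction now follows from Section 2 and Theorems 2, 3 and 7.

## 6 Easy relational formulas of rank one reduce to equality tests

An *equality test* on a model is a condition $F(\mathbf a)=F'(\mathbf b)$, where $F,F'$ are arbitrary maps from tuples to some set. These are the equality queries of communication complexity (see [9]). Conditions on $\mathbf a$ alone or on $\mathbf b$ alone are special cases. Another example is $\forall z\,(R(x,z)\leftrightarrow S(y,z))$. Without function symbols, Theorem 3 can be strengthened to an analogue of Theorem 2.

**Theorem 8** *Let $\varphi(\mathbf x;\mathbf y)$ be a PAC-easy formula of rank at most one over a relational language. In every model, $\varphi$ is a Boolean function of $K$ equality tests, where $K$ is computable from the language and the lengths of $\mathbf x$ and $\mathbf y$. Easiness of relational formulas of rank at most one is decidable.*

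**Proof.** We allow constant symbols and use induction on $|\mathbf x|+|\mathbf y|$. If either tuple is empty then one test suffices.

Given $(\mathbf a,\mathbf b)$, call an element *outer* if it is neither a constant nor an entry of $\mathbf a$ or $\mathbf b$. The *type* of $(\mathbf a,\mathbf b)$ is the pair $(\tau,S)$, where $\tau$ is its atomic type and $S$ is the set of atomic types of $(\mathbf a,\mathbf b,z)$ with $z$ outer. There are finitely many types, and the type determines the value of $\varphi$. A type is *free* if

- it makes the entries of $\mathbf a$, the entries of $\mathbf b$ and the constants three disjoint sets;
- some model has pairs $(\mathbf a,\mathbf b),(\mathbf a',\mathbf b)$ of this type with $\mathbf a,\mathbf a'$ disjoint;
- some model has pairs $(\mathbf a,\mathbf b),(\mathbf a,\mathbf b')$ of this type with $\mathbf b,\mathbf b'$ disjoint.

Fix a model $M$. For each $\mathbf b$ and each type choose, if possible, one tuple forming a pair of that type with $\mathbf b$. Let the list $Z(\mathbf b)$ consist of the entries of these tuples, the entries of $\mathbf b$ and the constants. Define $Z(\mathbf a)$ symmetrically. If the type of $(\mathbf a,\mathbf b)$ is not free, then an entry of $\mathbf a$ occurs in $Z(\mathbf b)$ or an entry of $\mathbf b$ occurs in $Z(\mathbf a)$. Include a test for each possible coincidence.

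Suppose, for example, that $a_i$ equals the $l$-th member $c$ of $Z(\mathbf b)$. Replacing $x_i$ by a new constant leaves a PAC-easy formula. By induction it is a Boolean function $\beta_c$ of boundedly many tests on $(M,c)$. Since $c$ can be read off from $\mathbf a$ alone and also from $\mathbf b$ alone, each of these is simulated by one test on $M$, simultaneously for all $c$. Boundedly many conditions on $\mathbf a$ identify $\beta_c$. This handles all pairs for which a coincidence occurs.

The remaining pairs have free types. Include the tests $\{z:\chi(\mathbf a,z)\}=\{z:\chi'(\mathbf b,z)\}$ for all quantifier free $\chi,\chi'$, up to equivalence. We show that on free types their outcomes determine $\varphi$.

The *left colour* of $z$ is the atomic type of $(\mathbf a,z)$, and its *right colour* is that of $(\mathbf b,z)$. Joining the two colours of every element gives a bipartite graph $H^*$. Colours in the same component agree on the atomic type of $z$ alone. A set of left vertices and a set of right vertices describe the same elements iff together they form a union of components. So the outcomes determine the vertices and the components of $H^*$.

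Let $H$ be the subgraph given by the outer elements. In a free type a constant gives an isolated edge of $H^*$. An entry $a_i$ gives an edge whose left end, the colour "$z=x_i$", has degree one. Its right end lies in $H$, being also the right colour of the outer element $a'_i$. The entries of $\mathbf b$ behave symmetrically. Hence the outcomes determine the components of $H$ too.

Let $\overline S$ consist of all atomic types extending $\tau$ in which $z$ is outer and its two colours lie in one component of $H$. It is enough to prove the following two statements. In each we distribute two types according to an arbitrary pattern. As $\varphi$ is PAC-easy, it must then have the same value on both.

*Step 1* A free type $(\tau,S)$ gives the same value as $(\tau,\overline S)$.

Let $S^+\supseteq S$ consist of the members of $\overline S$ whose colours are joined by a walk of length 3 in $H$. Order $U$ and $V$ and take pairwise disjoint tuples $\mathbf a_u,\mathbf b_v$, with every $(\mathbf a_u,\mathbf b_v)$ of atomic type $\tau$. For $u<u'$ let $(\mathbf a_u,\mathbf a_{u'},\mathbf b_v)$ copy the triple $(\mathbf a,\mathbf a',\mathbf b)$ from the definition of freeness, and proceed symmetrically for $v<v'$. These prescriptions agree where they overlap. The entries of the other tuples then have types in $S$ over $(\mathbf a_u,\mathbf b_v)$.

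For each $(u,v)$ and each $\rho$ in its intended set, $S$ or $S^+$, add a new element of type $\rho$ over $(\mathbf a_u,\mathbf b_v)$. Let $\alpha,\beta',\alpha',\beta$ be a walk in $H$ from its left colour to its right colour. Give it left colour $\alpha'$ over the other tuples $\mathbf a_{u'}$, and right colour $\beta'$ over the other tuples $\mathbf b_{v'}$. Over any pair other than $(\mathbf a_u,\mathbf b_v)$ its colours form an edge of $H$, and we complete them to a type in $S$. The completions concern disjoint sets of atomic facts.

Now every pair has its intended type, $(\tau,S)$ or $(\tau,S^+)$. Using $S^+$ everywhere shows that $(\tau,S^+)$ is free. Its graph has the same components, with an edge for each walk of length 3 in $H$. Repeating the argument finitely many times reaches $\overline S$.

*Step 2* If free types $(\tau,S)$ and $(\tau',S')$ have the same outcomes, then $(\tau,\overline S)$ and $(\tau',\overline{S'})$ give the same value.

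The two types have the same colours, so $\tau,\tau'$ agree on $\mathbf x$ and on $\mathbf y$. Give each $(\mathbf a_u,\mathbf b_v)$ its intended atomic type, $\tau$ or $\tau'$. Define the atomic types of $(\mathbf a_u,\mathbf a_{u'})$ and $(\mathbf b_v,\mathbf b_{v'})$ as in Step 1, using $(\tau,S)$.

For $u'\ne u$, both colours of the $i$-th entry of $\mathbf a_{u'}$ over $(\mathbf a_u,\mathbf b_v)$ are vertices of $H$ in the $H^*$-component of "$z=x_i$". This component is the same for the two types. So the type of this entry lies in the intended set, $\overline S$ or $\overline{S'}$. The same holds for the entries of $\mathbf b_{v'}$.

For each $(u,v)$ and each member of its intended set, add an element of that type. Give it the same left colour over all $\mathbf a_{u'}$ and the same right colour over all $\mathbf b_{v'}$. With the remaining facts chosen arbitrarily, every pair has its intended type. This proves the first assertion.

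The counting argument for (1) applies to arbitrary equality tests. So we can compute a number $d$ such that $\varphi$ is PAC-easy iff it shatters no set of size $d$ in any model. The existence of such a set is expressed by a relational $\exists^*\forall^*$ sentence, and satisfiability of these sentences is decidable [4]. □

The first assertion of Theorem 8 does not extend to the languages of Theorem 3. Consider the formula
$$R(x,y)\wedge\exists z\,(fz=x\wedge gz=y)\wedge\forall z\,\big(R(x,gz)\wedge R(fz,y)\to fz=x\vee gz=y\big).$$
It never realizes the all-one $2\times2$ pattern, so it is PAC-easy. It does realize every bipartite graph without 4-cycles: add an element for each edge, with $f,g$ giving its ends and fixing the vertices. There are $2^{\Omega(n^{3/2})}$ such graphs on $n+n$ vertices, while a bounded number of equality tests yields only $2^{O(n\log n)}$ patterns.
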